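# On Isomorphisms of Cycle Polytopes of Binary Matroids

Claude

*Autonomous unpublished manuscript*

We ask how much of a binary matroid can be recovered from the face lattice of its cycle polytope. For cosimple binary matroids we prove that every combinatorial isomorphism of cycle polytopes is a Euclidean congruence. If one of the two matroids has no $F_7^*$ minor, then the matroids are isomorphic, and we describe all isomorphisms of their polytopes. In general, the largest number of nonisomorphic cosimple binary matroids on $n$ elements whose cycle polytopes share a face lattice is $2^{\Theta(n)}$.

## 1. Introduction

Let $M$ be a binary matroid on a set $E$, and let $Z(M)$ be the set of its cycles, that is, of disjoint unions of circuits. The *cycle polytope* of $M$ is

$$P(M):=\operatorname{conv}\{x^C\in\mathbb R^E \mid C\in Z(M)\},$$

where $x^C$ is the incidence vector of $C$. These polytopes are the convex hulls of binary linear codes. They include the cut polytopes and the Eulerian subgraph polytopes of graphs.

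Barahona and Grötschel [2] expressed the dimension, the edges and several classes of facets of $P(M)$ in terms of $M$. They also showed that, for each cycle $D$, the *switching*

$$\tau_D: C\mapsto C\triangle D$$

carries faces to faces, so that all vertices of $P(M)$ look alike. We consider the opposite direction: what does the face lattice of $P(M)$ say about $M$?

One loss of information is evident. Let $\bar M$ arise from $M$ by deleting the coloops and contracting all but one element of each coparallel class. Then $P(M)$ and $P(\bar M)$ are affinely equivalent, of dimension $|E(\bar M)|$; see [2, Section 4]. The question therefore concerns *cosimple* matroids, those without cocircuits of size one or two.

In Section 3 we shall prove that, for cosimple binary matroids, every combinatorial isomorphism of cycle polytopes preserves all distances. In particular, every combinatorial symmetry of the cut polytope of a simple graph is an isometry. For arbitrary 0/1-polytopes, by contrast, combinatorial equivalence does not even imply affine equivalence [18, Proposition 7].

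Whether the distances determine the matroid is a second question. In Section 4 we show that they do if $M$ is cosimple and has no $F_7^*$ minor, the hypothesis of the facet theorems in [2]. For such $M$ the symmetry group of $P(M)$ is generated by switchings, automorphisms of $M$, and certain reflections supported on four elements.

In Section 5 we measure the failure in general. There are $2^{t-1}$ nonisomorphic 3-connected binary matroids on $28t$ elements with congruent cycle polytopes, while an $n$-dimensional face lattice always belongs to fewer than $4^n$ cosimple binary matroids. Section 6 extends part of the method to permutation polytopes of groups of prime power order.

Earlier work deals with affine maps or with special families. Deza, Grishukhin and Laurent [7] found the isometries of the cut polytope of $K_n$. Deza and Dutour Sikirić [6] listed the groups for many other graphs and observed unexpected symmetries for some of them. Friese and Ladisch [9] gave a criterion for a permutation of the vertices to be an *affine* symmetry, in a class of polytopes that contains ours. Recovery from the face lattice is known for cubes and cross-polytopes among permutation polytopes [3], and for the Birkhoff polytope [4]. We know of no previous result of this kind for all cycle polytopes, or for all cut polytopes.

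We end this section with some terminology. An *isomorphism* of polytopes is a bijection between their vertex sets under which the vertex sets of faces correspond. It is *affine* if it is the restriction of an affine map. A *symmetry* is an isomorphism of a polytope onto itself. We identify the vertices of $P(M)$ with the cycles of $M$. The group of all symmetries of $P(M)$ is denoted by $\Gamma(M)$, and the group of switchings by $T(M)$. The latter is an elementary abelian 2-group acting regularly on $Z(M)$. The unit vector belonging to $e\in E$ is $u_e$.

## 2. Basic Properties of Affine Isomorphisms

Let $M$ be a cosimple binary matroid with $n$ elements. It is convenient to center $P(M)$ by setting

$$v^C:=\mathbf 1-2x^C,\qquad Q(M):=\operatorname{conv}\{v^C\mid C\in Z(M)\}.$$

In these coordinates the switchings are diagonal matrices. Each function $\chi_e(C):=v^C_e$ is a character of the group $(Z(M),\triangle)$, and $\prod_{e\in F}\chi_e$ is trivial exactly when $F$ is a cocycle. Since $M$ is cosimple, the $\chi_e$ are nontrivial and distinct. Orthogonality of characters gives

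$$\sum_{C\in Z(M)}v^C=0,\qquad \sum_{C\in Z(M)}v^C(v^C)^T=|Z(M)|\,I. \tag{2.1}$$

In particular, the origin is an interior point of $Q(M)$. We also have

$$v^C\cdot v^D=n-2|C\triangle D|. \tag{2.2}$$

The first lemma is a special case of a known criterion, cf. [9, Proposition 3.1].

**(2.3) Lemma.** *Let $M$ and $N$ be cosimple binary matroids with $n$ elements. For a bijection $\varphi:Z(M)\to Z(N)$ the following are equivalent.*

(a) *$\varphi$ is an affine isomorphism from $P(M)$ to $P(N)$.*

(b) *There is an orthogonal matrix $A$ with $Av^C=v^{\varphi(C)}$ for all cycles $C$.*

(c) *$|\varphi(C)\triangle\varphi(D)|=|C\triangle D|$ for all cycles $C,D$.*

*Proof.* An affine map sending each $v^C$ to $v^{\varphi(C)}$ is linear by the first equation of (2.1). By the second, its matrix satisfies $AA^T=I$. Thus (a) implies (b), and the converse is clear. By (2.2), condition (c) says that the spanning families $(v^C)$ and $(v^{\varphi(C)})$ have the same Gram matrix, which is equivalent to (b). ∎

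We call $A$ the *matrix of* $\varphi$. It is rational, since it maps a spanning set of integer vectors to integer vectors.

The second lemma is the familiar fact that the dimension of a fixed point set can be read off from the action on the faces.

**(2.4) Lemma.** *Let $H$ be a group of affine symmetries of a polytope $P$, and let $P^H$ be the set of points of $P$ fixed by $H$. Then $\dim P^H+1$ is the largest number of members of a chain of nonempty $H$-invariant faces of $P$.*

*Proof.* The set $P^H$ is a section of $P$ by an affine subspace. So each of its nonempty faces has the form $F\cap P^H$, where $F$ is the smallest face of $P$ containing it. This $F$ is $H$-invariant.

Conversely, let $F$ be a nonempty invariant face of $P$. The barycenter of its vertices lies in $P^H$ and in the relative interior of $F$. Hence $F$ is the smallest face containing $F\cap P^H$. Thus $F\mapsto F\cap P^H$ is an order isomorphism from the nonempty invariant faces of $P$ onto the nonempty faces of $P^H$. ∎

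## 3. The Face Lattice and the Metric of $P(M)$

Throughout this section $M$ is a cosimple binary matroid with $n$ elements. We first treat isomorphisms that keep the switchings affine.

**(3.1) Lemma.** *Let $\varphi$ be an isomorphism from $P(M)$ onto any polytope $P'$. If $\varphi\tau\varphi^{-1}$ is affine for every $\tau\in T(M)$, then $\varphi$ is affine.*

*Proof.* Let $U$ be the space of functions $f\circ\varphi$ on $Z(M)$, where $f$ is a real affine function on $P'$. Isomorphic polytopes have equal dimension, so $\dim U=n+1$. The identity

$$f\circ\varphi\circ\tau=(f\circ\varphi\tau\varphi^{-1})\circ\varphi$$

shows that $U$ is invariant under the translations of the group $Z(M)$. Therefore $U$ is spanned by characters, and every character either belongs to $U$ or is orthogonal to $U$.

Fix $e\in E$. The cycles avoiding $e$ are the vertices of a proper face of $P(M)$, so their images are the vertices of a proper face of $P'$. Hence some $g\in U$ vanishes on the cycles avoiding $e$ and is positive on the others. Then $\sum_C g(C)\chi_e(C)<0$, and so $\chi_e\in U$.

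The constant function $1$ and the $n$ characters $\chi_e$ thus form a basis of $U$. In particular, every coordinate of $\varphi(C)$ is an affine function of $x^C$. ∎

The next step uses Sylow's theorem in a way familiar from the isomorphism problem for Cayley graphs, cf. Babai [1].

**(3.2) Lemma.** *Every 2-subgroup of $\Gamma(M)$ is conjugate in $\Gamma(M)$ to a group of affine symmetries.*

*Proof.* Let $\Gamma_0$ be the group of affine symmetries, and let $S$ be a Sylow 2-subgroup of $\Gamma_0$ containing $T(M)$. If $g\in\Gamma(M)$ normalizes $S$, then $gT(M)g^{-1}\subseteq\Gamma_0$, so $g\in\Gamma_0$ by Lemma (3.1).

Suppose that $S$ were properly contained in a 2-subgroup $S'$ of $\Gamma(M)$. The normalizer of $S$ in $S'$ would be a 2-group larger than $S$, and we have just seen that it lies in $\Gamma_0$. This contradicts the choice of $S$. So $S$ is a Sylow 2-subgroup of $\Gamma(M)$, and the assertion follows. ∎

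**(3.3) Lemma.** *Let $\sigma$ be an affine symmetry of $P(M)$ that is conjugate in $\Gamma(M)$ to the switching $\tau_D$. Then*

$$\frac1{|Z(M)|}\sum_{C\in Z(M)}|C\triangle\sigma(C)|=|D|.$$

*Proof.* Let $A$ and $A'$ be the matrices of $\sigma$ and $\tau_D$. A conjugating symmetry, affine or not, gives an order isomorphism between the faces invariant under $\tau_D$ and those invariant under $\sigma$. By Lemma (2.4), and because $0$ is interior to $Q(M)$, the fixed spaces of $A$ and $A'$ have equal dimension. Both matrices square to $I$, so

$$\operatorname{tr}A=\operatorname{tr}A'=n-2|D|.$$

By (2.1), $\operatorname{tr}A$ is the mean of the numbers $v^C\cdot Av^C$. By (2.2), these numbers are $n-2|C\triangle\sigma(C)|$. ∎

Lemma (3.2) does not yet control symmetries of odd order. To reach them, we apply Lemma (3.3) to a shortest and to a longest pair in an orbit.

**(3.4) Theorem.** *Let $M$ and $N$ be cosimple binary matroids. Every isomorphism $\varphi$ from $P(M)$ to $P(N)$ is the restriction of a Euclidean congruence. That is,*

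$$|\varphi(C)\triangle\varphi(D)|=|C\triangle D|\qquad\text{for all } C,D\in Z(M).$$

*Proof.* We begin with the case $N=M$. Call $|C\triangle D|$ the *length* of the pair $\{C,D\}$, and let $\mathcal O$ be an orbit of $\Gamma(M)$ on unordered pairs of distinct cycles. We must show that all pairs in $\mathcal O$ have the same length.

Take any pair in $\mathcal O$ and a Sylow 2-subgroup of its setwise stabilizer. By Lemma (3.2), some symmetry conjugates this subgroup to a group of affine symmetries. Applying that symmetry to the pair, we obtain $\{C_0,D_0\}\in\mathcal O$ whose stabilizer $\Delta$ has a Sylow 2-subgroup $R$ consisting of affine symmetries. We keep this pair fixed.

Let $\{C_1,D_1\}\in\mathcal O$ have the least length $l$, and put $\tau:=\tau_{C_1\triangle D_1}$. Every pair $\{C,\tau(C)\}$ lies in $\mathcal O$, because it is the image of $\{C_1,D_1\}$ under $\tau_{C\triangle C_1}$.

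Choose $g\in\Gamma(M)$ mapping $\{C_1,D_1\}$ to $\{C_0,D_0\}$. Then $g\tau g^{-1}$ is an involution in $\Delta$. By Sylow's theorem we may multiply $g$ on the left by an element of $\Delta$ so that

$$\sigma:=g\tau g^{-1}\in R.$$

Now $\sigma$ is affine and interchanges $C_0$ and $D_0$. Every pair $\{C,\sigma(C)\}$ is the image under $g$ of a pair $\{C',\tau(C')\}$. It therefore lies in $\mathcal O$ and has length at least $l$. By Lemma (3.3), the mean of these lengths is exactly $l$. So they all equal $l$, and in particular $|C_0\triangle D_0|=l$.

Repeat the argument with the same $\{C_0,D_0\}$ and with a pair $\{C_1,D_1\}$ of greatest length $l'$. This time all the lengths are at most $l'$ and have mean $l'$, whence $|C_0\triangle D_0|=l'$. Thus $l=l'$. By Lemma (2.3), every symmetry of the cycle polytope of a cosimple binary matroid is affine.

Finally, let $N$ be arbitrary. It has $n$ elements, since the two polytopes have equal dimension. For each $\tau\in T(M)$, the map $\varphi\tau\varphi^{-1}$ is a symmetry of $P(N)$ and hence is affine. Lemmas (3.1) and (2.3) complete the proof. ∎

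**(3.5) Corollary.** *Two cosimple binary matroids with isomorphic cycle polytopes have, for every $k$, the same number of cycles of size $k$ and the same number of cocycles of size $k$.*

*Proof.* After a switching, the isomorphism maps $\emptyset$ to $\emptyset$ and therefore preserves the sizes of cycles. The statement on cocycles follows from the MacWilliams identities. ∎

The graph of the polytope would not suffice for these conclusions. Each of $M(K_{3,3})$ and $M(K_5)^*$ has 16 cycles, and all their nonempty cycles are circuits. By the adjacency criterion [2, Theorem (5.1)], both polytopes have the graph $K_{16}$, although their dimensions are 9 and 10.

## 4. Symmetries of $P(M)$ and the Reconstruction of $M$

We shall now describe the congruences of Theorem (3.4) for a large class of matroids. Besides switchings and matroid isomorphisms, one more type of map is needed. Call a four-element set a *tetrad* if it is both a cycle and a cocycle.

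**(4.1) Lemma.** *Let $K$ be a tetrad of a cosimple binary matroid $M$. Let $w\in\mathbb R^E$ vanish outside $K$ and have entries $\pm\frac12$ on $K$, an even number of them negative. Then the reflection $I-2ww^T$ is the matrix of a symmetry of $P(M)$.*

*Proof.* Let $F$ be the set on which $w$ is negative, and let $C$ be a cycle. Since $|C\cap K|$ and $|F|$ are even,

$$w\cdot v^C=2-|(C\cap K)\triangle F|\in\{-2,0,2\}.$$

If this value is $0$, the reflection fixes $v^C$. If it is $\pm2$, then $v^C$ agrees with $\pm2w$ on $K$, and the reflection reverses these four signs. The image is $v^{C\triangle K}$, which is a vertex because $K$ is a cycle. ∎

We call these symmetries *tetrad reflections*.

Let $L(M)$ be the lattice generated by the incidence vectors of the cycles. We say that $M$ has the *lattice property* if $2u_e\in L(M)$ for all $e\in E$. The following lemma is well known, cf. [8, 12].

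**(4.2) Lemma.** *A cosimple binary matroid with no $F_7^*$ minor has the lattice property.*

*Proof.* If $e$ is a loop, then $u_e\in L(M)$. Otherwise we use Seymour's theorem [16]: in a binary matroid with no $F_7^*$ minor, the largest number of circuits through a nonloop $e$ that pairwise meet only in $e$ equals the minimum of $|K|-1$ over the cocircuits $K$ containing $e$. Here this minimum is at least two. So there are circuits $C,D$ with $C\cap D=\{e\}$, and $2u_e=x^C+x^D-x^{C\triangle D}$. ∎

In the next proof one orthogonal frame of a lattice is moved to another by reflections. This device was used for doubly even codes by Kitazume, Kondo and Miyamoto [10].

**(4.3) Theorem.** *Let $M$ and $N$ be cosimple binary matroids. Suppose that $M$ has the lattice property, or that $M$ has no cocircuit of size four. Then every isomorphism from $P(M)$ to $P(N)$ has the form*

$$\pi\,\tau\,\rho_k\cdots\rho_1,\qquad k\geq0,$$

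*where the $\rho_i$ are tetrad reflections of $P(M)$, $\tau$ is a switching, and $\pi$ is induced by a matroid isomorphism from $M$ to $N$.*

*Proof.* Let $\varphi$ be an isomorphism. By Theorem (3.4) it has an orthogonal matrix $A$. We claim that every row $a$ of $A$ either is a signed unit vector $\pm u_e$, or has entries $\pm\frac12$ on a tetrad of $M$ and zeros elsewhere.

Suppose first that $M$ has no cocircuit of size four. Being cosimple, it has no cocycle of size two or four. So the characters $\chi_e\chi_f$ belonging to different pairs $\{e,f\}$ are distinct, and hence linearly independent. From $(a\cdot v^C)^2=1=a\cdot a$ we get

$$\sum_{\{e,f\}}a_ea_f\,\chi_e\chi_f=0.$$

Thus $a_ea_f=0$ whenever $e\neq f$, and $a$ is a signed unit vector.

Suppose next that $M$ has the lattice property. Let $\Lambda(M)$ be the lattice of integer vectors whose odd entries form a cycle. It contains $L(M)$ and has determinant $2^n/|Z(M)|$, and the lattice property says that $L(M)=\Lambda(M)$. Since

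$$A(x^C-x^D)=x^{\varphi(C)}-x^{\varphi(D)}, \tag{4.4}$$

the matrix $A$ maps $L(M)$ onto $L(N)$. Hence $L(N)$ has determinant $2^n/|Z(N)|$, which forces $L(N)=\Lambda(N)$.

For the row $a=A^Tu_f$ we now have $2a=A^{-1}(2u_f)\in L(M)$. So $2a$ is an integer vector of squared length four. Either $a$ is a signed unit vector, or $a$ has entries $\pm\frac12$ on a four-element set $K$ and zeros elsewhere. In the latter case $K$ is a cycle, because $2a\in\Lambda(M)$. By (4.4) with $D=\emptyset$, the number $a\cdot x^C$ is an integer for every cycle $C$. Thus $K$ meets every cycle evenly and is a cocycle. The claim is proved.

Let $a$ be a row supported on a tetrad $K$. As $a\cdot v^\emptyset=\pm1$, an odd number of its entries are negative. Choose $e\in K$, write $a_e=\varepsilon/2$, and put

$$w:=a-\varepsilon u_e.$$

This reverses one sign of $a$, so Lemma (4.1) yields a tetrad reflection $\rho$ with matrix $B=I-2ww^T$. Since $w\cdot a=\frac12$, we have $Ba=a-w=\varepsilon u_e$.

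Any row of $A$ that is a signed unit vector is orthogonal to $a$. It is therefore supported outside $K$ and is fixed by $B$. Hence the matrix $AB$ of $\varphi\rho$ has more signed unit rows than $A$.

The claim applies to $\varphi\rho$ as well. After finitely many steps we reach an isomorphism $\varphi\rho_1\cdots\rho_k$ with a signed permutation matrix. Choose a switching $\tau$ such that $\pi:=\varphi\rho_1\cdots\rho_k\tau$ maps $\emptyset$ to $\emptyset$. The matrix of $\pi$ maps $\mathbf 1$ to $\mathbf 1$, so it is a permutation matrix. The corresponding bijection of ground sets maps $Z(M)$ onto $Z(N)$ and is a matroid isomorphism. ∎

**(4.5) Corollary.** *Let $M$ be a binary matroid with no $F_7^*$ minor, and let $N$ be any binary matroid. Then $P(M)$ and $P(N)$ are isomorphic if and only if $\bar M$ and $\bar N$ are isomorphic.*

*Proof.* Apply Lemma (4.2) and Theorem (4.3) to $\bar M$ and $\bar N$. The converse is clear. ∎

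**(4.6) Corollary.** *Let $M$ satisfy the hypotheses of Theorem* (4.3). *Then $\Gamma(M)$ is generated by the switchings, the automorphisms of $M$ and the tetrad reflections. Moreover,*

$$\Gamma(M)=T(M)\rtimes\operatorname{Aut}(M)$$

*if and only if $M$ has no tetrad.*

*Proof.* Take $N=M$, and note that the matrix of a tetrad reflection is not a signed permutation matrix. ∎

Graphic and cographic matroids have no $F_7^*$ minor. For a simple graph $G$, the tetrads of $M(G)$ and of $M(G)^*$ are the 4-cycles whose edge sets are cuts. This gives the following special cases.

**(4.7) Corollary.** (a) *Two simple graphs have isomorphic cut polytopes if and only if their graphic matroids are isomorphic. The same holds for the Eulerian subgraph polytopes of two 3-edge-connected graphs.*

(b) *Let $G\neq K_4$ be simple and 3-connected. Then every symmetry of the cut polytope of $G$, and every symmetry of its Eulerian subgraph polytope, is a switching followed by an automorphism of $G$.*

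*Proof.* The matroids concerned are cosimple, so (a) follows from Corollary (4.5).

For (b), suppose that the cut defined by a node set $W$ is a 4-cycle. Two opposite nodes of this cycle lie in $W$, and they separate any further node of $W$ from the complement of $W$. So $|W|=2$, and likewise the complement has two nodes. This forces $G=K_4$. Hence there is no tetrad, and Corollary (4.6) applies. By Whitney's theorem [17], every automorphism of the matroid of a simple 3-connected graph is induced by an automorphism of the graph. ∎

Tetrad reflections explain the exceptional group found for $K_4$ in [7], and those listed for $K_{2,m}$ and $K_{1,1,m}$ in [6].

## 5. The Number of Matroids with a Given Cycle Polytope

Corollary (4.5) does not extend to all binary matroids. Our examples are assembled from two codes of length 28 with nonzero weights 12 and 16. Small projective two-weight codes are classified in [5], and nonlinear isomorphisms between Cayley graphs of binary vector spaces appear in the work of Nowitz [13] and Leopardi [11]. We claim no novelty for this one pair of codes, but we verify the properties we need.

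Put $V:=GF(2)^3$. For $c\in GF(2)$ let

$$S_c:=\{(p,q)\in V\times V\mid q\neq0,\ p\cdot q=c\},$$

a set of 28 vectors. For $s,y\in V$ define the binary word

$$z_c(s,y):=(p\cdot s+q\cdot y)_{(p,q)\in S_c}.$$

Finally, define $h:V\to V$ by

$$h(s):=(s_1+s_2+s_2s_3,\ \ s_2+s_3+s_3s_1,\ \ s_3+s_1+s_1s_2).$$

**(5.1) Lemma.** (a) *For $(s,y)\neq(0,0)$, the word $z_c(s,y)$ has weight 12 if $s\ne0$ and $s\cdot y=c$, and weight 16 otherwise. In particular, no hyperplane of $V\times V$ contains more than 16 vectors of $S_c$.*

(b) *The bijection $z_0(s,y)\mapsto z_1(s,y+h(s))$ preserves Hamming distances.*

(c) *$S_0$ contains all nonzero vectors of some three-dimensional subspace, and $S_1$ does not.*

(d) *The graph on $S_c$ in which two vectors are adjacent when their sum lies in $S_c$ is connected.*

*Proof.* (a) Fix $q\neq0$. The sum of $(-1)^{p\cdot s}$ over the four $p$ with $p\cdot q=c$ is $4$ if $s=0$, is $4(-1)^c$ if $s=q$, and is $0$ otherwise. Hence

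$$\sum_{(p,q)\in S_c}(-1)^{p\cdot s+q\cdot y}=\begin{cases}4(-1)^{c+s\cdot y}&\text{if } s\neq0,\\-4&\text{if } s=0,\ y\neq0.\end{cases}$$

The left side is 28 minus twice the weight.

(b) Let $d=s+s'$, and expand $d\cdot(h(s)+h(s'))$. The linear terms of $h$ contribute $d_1+d_2+d_3+d_1d_2+d_2d_3+d_3d_1$. The quadratic terms contribute the sum of the three cyclic shifts of $d_1(d_2s_3+d_3s_2+d_2d_3)$, which is $d_1d_2d_3$. So

$$d\cdot(h(s)+h(s'))=1+(1+d_1)(1+d_2)(1+d_3),$$

and this equals $1$ whenever $d\ne0$. By (a), the words $z_0(d,y+y')$ and $z_1(d,y+y'+h(s)+h(s'))$ have equal weight, both for $d\neq0$ and for $d=0$.

(c) The set $S_0$ contains all $(0,q)$ with $q\neq0$. A quadratic form on a three-dimensional space over $GF(2)$ takes the value $1$ an even number of times. So $p\cdot q$ cannot equal $1$ on all seven nonzero vectors of such a subspace.

(d) Vectors $(p,q),(p',q')\in S_c$ with $q\neq q'$ are adjacent exactly when $p\cdot q'+p'\cdot q=c$. Given $(p,q)\in S_c$ and $q'\notin\{0,q\}$, the equations

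$$p'\cdot q'=c,\qquad p'\cdot q=c+p\cdot q'$$

have a solution $p'$. So $(p,q)$ has a neighbor with any other prescribed nonzero second component. For two vectors $(p,q),(\tilde p,q)\in S_c$, choose $q'\notin\{0,q\}$ orthogonal to $p+\tilde p$. The same solution $p'$ then gives a common neighbor. ∎

**(5.2) Theorem.** *For every $t\geq1$ there are at least $2^{t-1}$ pairwise nonisomorphic 3-connected binary matroids on $28t$ elements whose cycle polytopes are congruent.*

*Proof.* We work in the binary space $X\oplus Y_1\oplus\cdots\oplus Y_t$, where $X$ has basis $b_1,\dots,b_{t+2}$ and each $Y_j$ is a copy of $V$. For $1\le j\le t$, embed $V\times V$ in this space by

$$(p,q)\mapsto p_1b_j+p_2b_{j+1}+p_3b_{j+2}+q^{(j)},$$

where $q^{(j)}$ is the copy of $q$ in $Y_j$. Let $W_j$ be the image. Then

$$\dim(W_i\cap W_j)=\max\{0,\,3-|i-j|\}\qquad\text{for } i\neq j. \tag{5.3}$$

For $c=(c_1,\dots,c_t)\in GF(2)^t$, let $E_j\subseteq W_j$ be the image of $S_{c_j}$. The sets $E_j$ are disjoint, and $E_j$ spans $W_j$ by Lemma (5.1)(a). Let $M_c$ be the dual of the matroid represented by $E:=E_1\cup\dots\cup E_t$. It is cosimple and has $28t$ elements.

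First we show that the polytopes are congruent. The cycles of $M_c$ are the supports on $E$ of the linear functionals of the whole space, and different functionals give different cycles. A functional is specified by its values $s_1,\dots,s_{t+2}$ on the $b_i$ and by vectors $y^1,\dots,y^t\in V$. Its restriction to $E_j$ is $z_{c_j}(s^j,y^j)$, where $s^j:=(s_j,s_{j+1},s_{j+2})$. By Lemma (5.1)(b), the substitution

$$y^j\mapsto y^j+c_jh(s^j),\qquad j=1,\dots,t,$$

is a bijection from $Z(M_0)$ to $Z(M_c)$ that preserves the distance within each block. By Lemma (2.3), $P(M_c)$ is congruent to $P(M_0)$.

Next we recover $c$, up to reversal, from $M_c^*$. If three vectors of $E$ sum to zero and one of them lies in $E_j$, then so does a second, since the $Y_j$-components must cancel. Thus every triangle of $M_c^*$ lies in a single block. By Lemma (5.1)(d), the blocks are the components of the graph that joins two elements when they lie in a common triangle.

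For the rank function $r$ of $M_c^*$, equation (5.3) shows that

$$r(E_i)+r(E_j)-r(E_i\cup E_j)=2$$

exactly when $|i-j|=1$. This determines the order of the blocks up to reversal. By Lemma (5.1)(c), $c_j=0$ exactly when $M_c^*|E_j$ has an $F_7$ restriction. So the $M_c$ fall into at least $2^{t-1}$ isomorphism classes.

It remains to check that $M_c^*$, and hence $M_c$, is 3-connected. Let $(F,F')$ be a partition of $E$ such that the linear spans satisfy

$$\lambda:=\dim(\langle F\rangle\cap\langle F'\rangle)\leq1.$$

Suppose that neither $F\cap E_j$ nor $F'\cap E_j$ spans $W_j$. By Lemma (5.1)(a), each has at most 16 elements, hence at least 12, and hence rank at least four. Their spans in the six-dimensional space $W_j$ then meet in dimension at least two, a contradiction.

So each $W_j$ lies in $\langle F\rangle$ or in $\langle F'\rangle$. By (5.3), consecutive spaces $W_j$ lie on the same side. We may therefore assume that $\langle F\rangle$ is the whole space. Then $F'$ has rank $\lambda\le1$, and $|F'|=\lambda$ because $M_c^*$ is simple. Thus there is no 1-separation and no 2-separation. ∎

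We shall now show that exponential growth is the worst that can happen. For a finite 2-group $G$, let $m(G)$ be the number of its elementary abelian subgroups that are maximal under inclusion.

**(5.4) Lemma.** *If $S$ is a finite 2-subgroup of $GL_n(\mathbb Q)$, $n\ge1$, then $m(S)<4^n$.*

*Proof.* Put $G_0:=\mathbb Z_2$ and $G_{k+1}:=G_k\wr\mathbb Z_2$, so that $|G_k|=2^{2^{k+1}-1}$. Let $n=\sum_i2^{k_i}$ be the binary expansion of $n$. The group $W:=\prod_iG_{k_i}$ is a Sylow 2-subgroup of the group of signed permutation matrices, and $|W|<4^n$. Every finite 2-subgroup of $GL_n(\mathbb Q)$ is conjugate to a subgroup of $W$; see [15, Section 1.4 and Theorem 1′]. So assume $S\subseteq W$.

Each maximal elementary abelian subgroup of $S$ is the intersection of $S$ with a maximal elementary abelian subgroup of $W$. Hence $m(S)\leq m(W)$. Since $m(G\times H)=m(G)m(H)$, it is enough to prove $m(G_k)\leq|G_k|$. This holds for $k=0$.

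At most $m(G_k)^2$ maximal elementary abelian subgroups of $G_{k+1}$ lie in the base group $G_k\times G_k$. Every other one contains an involution outside the base group. There are $|G_k|$ such involutions. Each is conjugate to the interchange of the two factors, so its centralizer is isomorphic to $G_k\times\mathbb Z_2$, and it lies in $m(G_k)$ maximal elementary abelian subgroups. By induction,

$$m(G_{k+1})\leq m(G_k)^2+|G_k|\,m(G_k)\leq2|G_k|^2=|G_{k+1}|. \qquad ∎$$

**(5.5) Theorem.** *For $n\geq1$, let $f(n)$ be the largest number of pairwise nonisomorphic cosimple binary matroids on $n$ elements whose cycle polytopes are isomorphic. Then*

$$2^{\lfloor n/28\rfloor-1}\leq f(n)<4^n.$$

*Proof.* The lower bound is trivial for $n<28$. Otherwise add $n-28\lfloor n/28\rfloor$ loops to each matroid of Theorem (5.2). The matroids stay cosimple and nonisomorphic, and each polytope is multiplied by the same cube.

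For the upper bound, fix a cosimple binary matroid $M$ on $n$ elements and a Sylow 2-subgroup $S$ of $\Gamma(M)$. By Theorem (3.4), $S$ is isomorphic to a subgroup of $GL_n(\mathbb Q)$. Let $N$ be a cosimple binary matroid with $P(N)$ isomorphic to $P(M)$. By Sylow's theorem we can choose an isomorphism $\varphi_N:P(N)\to P(M)$ with

$$T_N:=\varphi_NT(N)\varphi_N^{-1}\subseteq S.$$

A transitive abelian permutation group is its own centralizer. So $T_N$ is a maximal elementary abelian subgroup of $S$. By Lemma (5.4), it suffices to show that $T_N$ determines $N$ up to isomorphism.

Suppose $T_N=T_{N'}$. The isomorphism $\varphi_{N'}^{-1}\varphi_N$ has an orthogonal matrix $A$ by Theorem (3.4), and $A$ conjugates the switching matrices of $N$ to those of $N'$. For a cosimple matroid the characters $\chi_e$ are distinct, so the only lines invariant under all switching matrices are the coordinate axes. Hence $A$ is a signed permutation matrix. As at the end of the proof of Theorem (4.3), a switching turns it into a matroid isomorphism from $N$ to $N'$. ∎

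We have not tried to optimize the bases of the two exponentials.

The case $t=1$ of Theorem (5.2) also shows a limit of Corollary (3.5). The dual of one matroid has a seven-element set of rank three, and the dual of the other has none. So the face lattice determines the weight enumerator of a cosimple binary matroid, but not its Tutte polynomial.

## 6. Relations to Permutation Polytopes

For a group $G$ of permutation matrices, the *permutation polytope* $P(G)$ is the convex hull of $G$. Its vertices are the elements of $G$. Up to affine equivalence, cycle polytopes are the permutation polytopes of elementary abelian 2-groups, cf. [3, 9]. The first two lemmas of Section 3 extend to all groups of prime power order.

**(6.1) Theorem.** *Let $G$ and $H$ be permutation groups of prime power order. If $P(G)$ and $P(H)$ are isomorphic, then they are affinely equivalent.*

*Proof.* The orders of $G$ and $H$ are equal, say to a power of the prime $p$. The maps $x\mapsto g_1xg_2^{-1}$, with $g_1,g_2\in G$, form a $p$-group $\tilde G$ of affine symmetries of $P(G)$. Define $\tilde H$ in the same way.

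We first prove a substitute for Lemma (3.1). Let $\varphi$ be an isomorphism from $P(G)$ to a polytope $P'$ with rational vertices, and suppose that $\varphi\tilde G\varphi^{-1}$ consists of affine symmetries. We claim that $\varphi$ is affine.

Let $U\subseteq\mathbb Q^G$ be the space of affine functions on $P(G)$ that take rational values at the vertices. Let $U'\subseteq\mathbb Q^G$ be the corresponding space for $P'$, pulled back by $\varphi$. Both are $\tilde G$-modules. For a subgroup $K\subseteq\tilde G$, averaging over $K$ identifies the $K$-invariant affine functions on $P(G)$ with the affine functions on $P(G)^K$. Since the vertices are rational,

$$\dim U^K=\dim P(G)^K+1,$$

and the same holds for $U'$ and $P'$. Lemma (2.4) gives $\dim U^K=\dim (U')^K$.

Two rational representations of a finite group are isomorphic if, for every cyclic subgroup, their fixed spaces have equal dimension [14, Section 13.1]. So $U\cong U'$. As a $G\times G$-module, $\mathbb C^G$ is the direct sum of the pairwise nonisomorphic irreducible modules $\rho\otimes\rho^*$, where $\rho$ runs through the irreducible representations of $G$. Isomorphic submodules therefore coincide. Thus $U=U'$, which proves the claim.

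The proof of Lemma (3.2), with $p$ and $\tilde G$ in place of $2$ and $T(M)$, now shows that every $p$-group of symmetries of $P(G)$ is conjugate to a group of affine symmetries. Let $\psi:P(H)\to P(G)$ be an isomorphism. There is a symmetry $g$ of $P(G)$ such that $(g\psi)\tilde H(g\psi)^{-1}$ consists of affine symmetries. The claim, applied to $H$, shows that $g\psi$ is affine. ∎

This conclusion is weaker than that of Theorem (3.4), since it provides only one affine isomorphism. To prove that every isomorphism of cycle polytopes is affine, we used the fact that any two vertices are interchanged by a switching. We do not know whether every isomorphism is affine in the setting of Theorem (6.1).
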